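# Optimal detection of jumps at unknown thresholds in many nonparametric time series regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ nonparametric regressions, each observed over $T$ periods and each with its own $\beta$-Hölder regression function. At least $s$ of them jump, in level or in slope, at unknown thresholds that differ across series. How small can the jumps be and still be detected? For $N=T^a$ with $0<a<4\beta-1$, and away from one critical line, we find the minimax rate up to constants. For level jumps, the rate of maximum-type tests is optimal until $s$ reaches $(NT^{1/(2\beta+1)})^{(\beta+1)/(2\beta+1)}$, well beyond the usual square-root boundary. Past this point the rate has infinitely many phases, one for each even integer $k$, and the $k$th phase is attained by a U-statistic of order $k$. If the jumps have a known common sign, the odd orders $k\ge3$ appear as well. A single test attains all these rates, under strong cross-sectional and temporal dependence. The lower bound constructs random smooth functions that imitate a randomly placed jump in all moments that the data can resolve.

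## 1 Introduction

High-dimensional change-point methods gain power by combining series: a change too faint to be seen in any one of them can be evident from all together. This is well understood when the series change at the same place and are otherwise constant. Threshold regressions offer neither convenience. Chen, Keilbar, Su and Wang (2023), henceforth CKSW, study panels whose basic form is
$$
Y_{jt}=f_j(X_{jt})+\gamma_j\,(X_{jt}-c_{0j})_+^v+e_{jt},\qquad j\in[N],\ t\in[T]. \tag{1}
$$
Every series has its own smooth function $f_j$ and its own threshold $c_{0j}$, which may be unknown. The case $v=0$ is a jump in level, and $v=1$ is a jump in slope.

CKSW test for the existence of jumps by maximizing local linear statistics over series and candidate thresholds. For twice differentiable $f_j$, this detects level jumps of size $T^{-2/5}$ up to logarithms, as one could with a single series. They remark that an $\ell_2$ aggregation may be preferable for dense signals. We ask what can actually be gained. *When can many series reveal jumps that none reveals alone, if each jumps at its own unknown threshold?*

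We make two contributions. The first is the answer. Let the $f_j$ have smoothness $\beta$, let $s$ series jump, and put
$$
d=2\beta+1,\qquad M=NT^{1/d},\qquad \theta^*=\frac{\beta+v+1}{2\beta+1}.
$$
Thus $M$ counts the windows of classical width in the whole panel. If $s$ is polynomially smaller than $M^{\theta^*}$, the minimax rate is $(\log T/T)^{(\beta-v)/d}$, and no aggregation improves on the maximum. If $s$ is polynomially larger, the rate is
$$
T^{-(\beta-v)/d}\min_{k=2,4,6,\dots}\ s^{-1/k}M^{(\beta+v+1)/(kd-1)}, \tag{2}
$$
and the minimizing order tends to infinity as $s$ approaches the boundary. For example, take $\beta=2$, $v=0$ and $s=N$. Combining series starts to help at $N=T^{3/10}$. Quadratic aggregation becomes optimal only at $N=T^{8/17}$, from where the rate is $(T\sqrt N)^{-1/3}$. Infinitely many phases lie in between.

The second contribution is the method behind the lower bound. A jump is present at all scales at once, so matching the moments of scalar coefficients at one resolution does not suffice. We split each moment tensor of a randomly placed jump according to the *product* of the scales involved. One part is statistically invisible. We realize the other part exactly by probability measures on a Hölder ball.

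Three lines of earlier work are relevant. The first concerns jump detection. Single regressions are treated by Spokoiny (1998), Müller and Stadtmüller (1999) and Wu and Zhou (2019). Optimal detection in many series is studied by Chan and Walther (2015), Enikeeva and Harchaoui (2019) and Liu, Gao and Samworth (2021). In those three papers the changes are aligned across series and there is no smooth nuisance function.

The second concerns statistics of higher order. Unbiased estimation of even powers, and the form of our bandwidths, come from Lepski, Nemirovski and Spokoiny (1999). He et al. (2021) combine U-statistics of several orders with a maximum, and Aït-Sahalia and Jacod (2009) use high powers to separate jumps from a continuous component. Kock and Preinerstorfer (2023) find alternatives that intermediate norms detect while the $\ell_2$ and $\ell_\infty$ norms do not. The preprint arXiv:2612.46431 shows that, under correlation, any given order can be indispensable within a family of U-statistics. Here the orders emerge from a comparison with all tests.

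The third concerns large composite null hypotheses; see Ingster (2001), Carpentier (2015) and Kania et al. (2025). From this literature, and from Lepski et al. (1999) and Cai and Low (2011), we take the idea of comparing two priors with matching moments. To our knowledge, neither the boundary $\theta^*$ nor the rate (2) has appeared before.

Section 2 describes the model and the test. Section 3 states the assumptions, the upper bound (Theorem 3.1), the lower bound (Theorem 3.2) and the phase diagram. Section 4 concludes. All proofs are in the Supplementary Materials.

*Notation.* We write $[N]=\{1,\dots,N\}$, $(x)_+^0=\mathbf 1\{x\ge0\}$ and $\mathcal X=[-1,2]$. With $q_0=\lceil\beta\rceil-1$, the norm $\|f\|_\beta$ is the largest of $\sup_{\mathcal X}|f^{(q)}|$, $q\le q_0$, and the $(\beta-q_0)$-Hölder constant of $f^{(q_0)}$ on $\mathcal X$. We often use that, for $r\le1$,
$$
|f^{(q)}|\le Ar^{-q}\ \text{ for all } q\le q_0+1\quad\Longrightarrow\quad\|f\|_\beta\le2Ar^{-\beta}. \tag{3}
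$$
Limits are taken as $T\to\infty$, and constants never depend on $N$, $T$ or $s$.

## 2 Model Setup and Test Procedure

### 2.1 Model Setup

Fix $v\in\{0,1\}$ and $\beta\ge v+1$. The smoothness condition of CKSW corresponds to $\beta=2$. To accommodate dependence and latent variables, we state (1) conditionally on an unobserved $\sigma$-field $\mathcal G$:
$$
\mathbb E(Y_{jt}\mid X_{jt}=x,\mathcal G)=f_{jt}(x)+\gamma_j(x-c_{0j})_+^v,\qquad x\in\mathcal X. \tag{4}
$$
The functions $f_{jt}$ are $\mathcal G$-measurable. The jumps $\gamma_j$ and thresholds $c_{0j}\in[0,1]$ are unknown constants.

The *Gaussian submodel* is (1) with $\|f_j\|_\beta\le1$ and $|\gamma_j|\le1$, where the $X_{jt}$ are uniform on $\mathcal X$, the $e_{jt}$ are standard normal, and all these variables are independent.

### 2.2 Hypotheses and Estimators

We test
$$
H_0:\gamma_j=0\ \text{for all } j\qquad\text{against}\qquad H_a(s,\rho):|\gamma_j|\ge\rho\ \text{for at least $s$ indices } j.
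$$
Two versions are treated together. In the *two-sided* problem the signs are arbitrary, and we put $\mathcal K=\{2,4,6,\dots\}$. In the *one-sided* problem all $\gamma_j\ge0$, and we put $\mathcal K=\{2,3,4,\dots\}$.

Let $L$ be a kernel that annihilates polynomials of degree below $\beta$. For $b\le1/2$ and $c\in\mathcal C=[-1/2,3/2]$, set
$$
\zeta_{jt,b}(c)=b^{-1}L\big((X_{jt}-c)/b\big)Y_{jt}.
$$
The time average of $\zeta_{jt,b}(c)$ is, up to scale, a kernel estimator of the jump of series $j$ at $c$. We take its $k$th power, remove the diagonal terms, and integrate over candidate thresholds. With
$$
b_k=(NT^k)^{-1/(kd-1)},\qquad b_\infty=(\log(NT)/T)^{1/d},
$$
define
$$
\mathcal I_k=\frac1{Nb_k^{\beta k}}\sum_{j=1}^N\int_{\mathcal C}\frac1{T^k}\sum_{t_1,\dots,t_k\ \mathrm{distinct}}\ \prod_{i=1}^k\zeta_{jt_i,b_k}(c)\,dc,
$$
$$
\mathcal I_\infty=\frac1{b_\infty^{\beta}}\max_{j\in[N]}\ \max_{c\in\mathcal C\cap T^{-1}\mathbb Z}\Big|\frac1T\sum_{t=1}^T\zeta_{jt,b_\infty}(c)\Big|.
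$$
The sum over distinct indices is $k!$ times an elementary symmetric polynomial, so it takes $O(kT)$ operations for each $j$ and $c$.

### 2.3 Test Procedure

**Algorithm 1** (level $\alpha$).

1. Compute $\mathcal I_\infty$, and $\mathcal I_k$ for all $k\in\mathcal K$ with $k\le T$.
2. Reject $H_0$ if $\mathcal I_\infty>B_\infty$, or if $\mathcal I_k>B_k(2^k/\alpha)^{1/2}$ for some such $k$.

The constants $B_k$ and $B_\infty$ are specified in Section A.1. They depend only on $k$, $\beta$, $L$ and the constant $C_0$ below. In particular, the test does not use $s$.

## 3 Main Theorems

### 3.1 Assumptions

Fix $C_0\ge5$.

**Assumption 1** (Dependence). Given $\mathcal G$, the pairs $(X_{jt},Y_{jt})$ are independent over $(j,t)$, the variable $X_{jt}$ has a density $g_{jt}$ on $\mathcal X$, and (4) holds.

**Assumption 2** (Smoothness and moments). We have $\|g_{jt}\|_\beta\le C_0$ and $|\gamma_j|\le C_0$. There are $\mathcal G$-measurable $\xi_{jt}\ge1$ such that $\|f_{jt}\|_\beta\le\xi_{jt}$ and $\mathbb E(|Y_{jt}|^q\mid X_{jt}=x,\mathcal G)\le q!\,\xi_{jt}^q$ for all integers $q\ge2$ and all $x\in\mathcal X$.

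**Assumption 3** (Time averages). Let $\mathcal A_T$ be the event that, for every $j$,
$$
\frac1T\sum_t\xi_{jt}^2\le C_0^2,\qquad\max_t\xi_{jt}\le C_0\log T,\qquad\frac1T\sum_tg_{jt}(c_{0j})\ge\frac1{C_0}.
$$
Then $\mathbb P(\mathcal A_T^c)$ is bounded by a fixed sequence tending to zero.

**Assumption 4** (Kernel). $L$ is bounded and supported in $[-1,1]$, and $\int u^qL(u)\,du=0$ for all integers $0\le q<\beta$. The function $\Lambda(z)=\int L(u)(u-z)_+^v\,du$ satisfies $\int\Lambda^k>0$ for all $k\in\mathcal K$.

The Gaussian submodel satisfies Assumptions 1–3 with trivial $\mathcal G$ and $\xi_{jt}=5$.

**Remark 1** (Dependence). Suppose that $X_{jt}=X^0_{jt}+\eta_{jt}$, where the $\eta_{jt}$ are i.i.d. with a smooth density and are independent of all other inputs. Every Gaussian array that is independent of the errors, and whose covariance matrix is bounded below, has this form. One may then place $X^0$, all regression errors and the innovations of all latent variables in $\mathcal G$. Their dependence over $j$ and $t$ is restricted only through Assumption 3, so common factors and nonstationary time effects are allowed. Noise in the running variable is also the source of randomization in Eckles et al. (2020). Our assumptions and those of CKSW are not nested: we need smooth design densities, and latent variables may enter the baseline and the volatility but not the jump.

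**Remark 2** (Kernels). The function $\Lambda$ is continuous and supported in $[-1,1]$. For even $k$, the condition $\int\Lambda^k>0$ only requires $L\ne0$. For $\beta=2$ and $v=0$ one may then use $L(u)=\operatorname{sgn}(u)(4-6|u|)$, the equivalent kernel of the local linear jump estimator.

To cover odd $k$ too, take $L=(-1)^{v+1}\Lambda^{(v+1)}$ with $\Lambda=\Lambda_1-\Lambda_2$. Here $\Lambda_1$ is a smooth density on $[-\epsilon,\epsilon]$, and $\Lambda_2$ is a smooth function supported in $[1/2,1]$ with the same moments of order below $\beta$. We can have $|\Lambda_2|\le C$ uniformly in $\epsilon$. Then $\int\Lambda^k\ge(2\epsilon)^{1-k}-C^k>0$ for all $k\ge2$, once $\epsilon$ is small.

### 3.2 Minimax Detection Rates

Put $\rho_\infty=b_\infty^{\beta-v}$ and
$$
\rho_k=(N/s)^{1/k}\,b_k^{\beta-v-1/k}=T^{-(\beta-v)/d}\,s^{-1/k}M^{\theta^*/(k-1/d)}. \tag{5}
$$
The second form follows from $b_k=T^{-1/d}M^{-1/(kd-1)}$.

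**Theorem 3.1** (Size and power). *Let Assumptions 1–4 hold, let $\log N=O(\log T)$, and fix $\alpha\in(0,1)$. Algorithm 1 satisfies $\limsup\sup_{H_0}\mathbb P(\text{reject})\le\alpha$. For each fixed $k\in\mathcal K\cup\{\infty\}$ there is a constant $C_k$ such that, for any sequence $1\le s\le N$,*
$$
\limsup_{T\to\infty}\ \sup_{H_a(s,C_k\rho_k)}\mathbb P(\text{do not reject})\le\alpha.
$$

For the converse we assume
$$
\frac{\log N}{\log T}\to a\in(0,4\beta-1),\qquad\frac{\log s}{\log M}\to\theta\ne\theta^*. \tag{6}
$$
The upper bound on $a$ ensures that the narrowest windows, of width $b_2$, still contain many observations. For $\beta=2$ it reads $a<7$. Define
$$
\rho^*=\begin{cases}\rho_\infty,&\theta<\theta^*,\\ \min_{k\in\mathcal K}\rho_k,&\theta>\theta^*.\end{cases}
$$

**Theorem 3.2** (Lower bound). *Assume (6). For every $\alpha\in(0,1)$ there is $c>0$ such that, in the Gaussian submodel,*
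$$
\liminf_{T\to\infty}\ \inf_{\text{tests}}\Big\{\sup_{H_0}\mathbb P(\text{reject})+\sup_{H_a(s,c\rho^*)}\mathbb P(\text{do not reject})\Big\}\ge1-\alpha.
$$

**Corollary 1** (Phase diagram). *Under Assumptions 1–4 and (6), the minimax detection rate is $\rho^*$, and Algorithm 1 attains it. List $\mathcal K$ as $k_1<k_2<\cdots$, and put $\theta_0=\infty$ and*
$$
\theta_i=\frac{\theta^*}{\{1-1/(k_id)\}\{1-1/(k_{i+1}d)\}},\qquad i\ge1.
$$
*Then $\theta_i$ decreases strictly to $\theta^*$. For $\theta\in(\theta_i,\theta_{i-1})$ and large $T$ we have $\rho^*=\rho_{k_i}$, and every other $\rho_k$, $k\in\mathcal K\cup\{\infty\}$, is larger by a power of $T$.*

Table 1 shows the phases when every series jumps. With slope jumps and $N=T$, for instance, the best order is ten.

| Order | Level jumps: range | Rate | Slope jumps: range | Rate |
|---|---|---|---|---|
| $2$ | $\frac8{17}<a<7$ | $(NT^2)^{-1/6}$ | $\frac{32}{11}<a<7$ | $(NT^2)^{-1/18}$ |
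| $4$ | $\frac{72}{191}<a<\frac8{17}$ | $(NT^4)^{-7/76}$ | $\frac{96}{71}<a<\frac{32}{11}$ | $(NT^4)^{-3/76}$ |
| $6$ | $\frac{48}{137}<a<\frac{72}{191}$ | $(NT^6)^{-11/174}$ | $\frac{64}{57}<a<\frac{96}{71}$ | $(NT^6)^{-5/174}$ |
| $\vdots$ | $\vdots$ | $\vdots$ | $\vdots$ | $\vdots$ |
| $\infty$ | $0<a<\frac3{10}$ | $(\log T/T)^{2/5}$ | $0<a<\frac45$ | $(\log T/T)^{1/5}$ |

*Table 1. Minimax rates in the two-sided problem for $\beta=2$ and $s=N=T^a$.*

**Remark 3** (The price of unknown thresholds). For a maximum test, searching over thresholds costs at most a logarithmic factor. For the optimal test it can cost a power of $T$. Suppose that the $c_{0j}$ are known, $s=N$ and $\Lambda(0)\ne0$. Evaluate the order-two statistic at $c_{0j}$ instead of integrating, with $b^d=1/(T\sqrt N)$. The calculation in Section B.1, without the integrals, then gives the rate $(T\sqrt N)^{-(\beta-v)/d}$. For $\beta=2$ and $v=0$ this is $(T\sqrt N)^{-2/5}$, against $(T\sqrt N)^{-1/3}$ in the first row of Table 1.

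### 3.3 Key Intuition on the Phase Transitions

This subsection is heuristic. Before normalization, three quantities compete in $\mathcal I_k$:
$$
\underbrace{s\,b\,(\gamma b^v)^k}_{\text{jumps}},\qquad\underbrace{N\,b^{\beta k}}_{\text{smooth parts}},\qquad\underbrace{(Nb)^{1/2}(Tb)^{-k/2}}_{\text{noise}}.
$$
A jump affects only a fraction $b$ of the candidate thresholds, whereas a smooth function can oscillate near all of them. Equating the three terms gives $b_k$ and $\rho_k$.

Raising $k$ reduces the cost $(N/(sb))^{1/k}$ of this dilution. It also reduces the benefit of averaging the noise. To first order in $1/k$ the two effects cancel at $s=M^{\theta^*}$, which is why the best order diverges there.

The order $k=1$ corresponds to pooling the series. It never appears, even when all jumps are positive, because steps with smoothly distributed locations average to a smooth function.

## 4 Conclusion

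When thresholds are unknown and differ across series, the optimal detection rate passes through infinitely many regimes between those of the maximum and of the sum of squares. Their source is the ability of the smooth parts to imitate jumps. The dependence allowed in Assumption 1 does not change the rates.

The lower bound does not cover the line $\theta=\theta^*$ or the range $a\ge4\beta-1$. Our critical values are conservative and use known smoothness bounds. Neighbouring phases differ by small powers of $T$, and we make no claim about which order performs best at a given sample size.

## References

Aït-Sahalia, Y. and Jacod, J. (2009). Testing for jumps in a discretely observed process. *Ann. Statist.* 37, 184–222.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

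Carpentier, A. (2015). Testing the regularity of a smooth signal. *Bernoulli* 21, 465–488.

Chan, H. P. and Walther, G. (2015). Optimal detection of multi-sample aligned sparse signals. *Ann. Statist.* 43, 1865–1895.

Chen, L., Keilbar, G., Su, L. and Wang, W. (2023). High-dimensional inference on jumps in nonparametric time series regression models. arXiv:2312.01162.

Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Enikeeva, F. and Harchaoui, Z. (2019). High-dimensional change-point detection under sparse alternatives. *Ann. Statist.* 47, 2051–2079.

He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* 49, 154–181.

Ingster, Yu. I. (2001). On testing a hypothesis which is close to a simple hypothesis. *Theory Probab. Appl.* 45, 310–323.

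*Joint multiplier bootstrap with leave-out standardization for growing-order U-statistics and maxima.* Preprint, arXiv:2612.46431.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Kock, A. B. and Preinerstorfer, D. (2023). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. *Bernoulli* 29, 2544–2573.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 1081–1112.

Müller, H.-G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.* 27, 299–337.

Spokoiny, V. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Ann. Statist.* 26, 1356–1378.

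Wu, W. and Zhou, Z. (2019). Multiscale jump testing and estimation under complex temporal dynamics. arXiv:1909.06307.

---

# Supplementary Materials

## A Proofs of the Main Results

### A.1 Proof of Theorem 3.1

Put $\Gamma_k=N^{-1}b_k^{1-(\beta-v)k}\sum_j|\gamma_j|^k$.

**Lemma A.1.** *Let $k\in\mathcal K$ and $T\ge\max(k,2^d)$. On $\mathcal A_T$, with constants depending only on $k,\beta,L,C_0$:*

*(i) under $H_0$, $\mathbb E(\mathcal I_k^2\mid\mathcal G)\le B_k^2$;*

*(ii) for large $T$, $\mathbb E(\mathcal I_k\mid\mathcal G)\ge c\,\Gamma_k-C$ and $\operatorname{Var}(\mathcal I_k\mid\mathcal G)\le C(1+\Gamma_k^{2-2/k})$.*

We work given $\mathcal G$, on $\mathcal A_T$. By (i), the finite orders together reject a true null with probability at most $\sum_{k\ge2}\alpha2^{-k}\le\alpha$. Under $H_a(s,C_k\rho_k)$ we have $\Gamma_k\ge C_k^k$. For large $C_k$, part (ii) and Chebyshev's inequality give the claim on power.

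Now let $b=b_\infty$. We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). It states that if independent $Z_t$ satisfy $\sum_t\mathbb E|Z_t|^q\le q!\,VB^{q-2}/2$ for all $q\ge2$, then $|\sum_t(Z_t-\mathbb EZ_t)|\le\sqrt{2Vx}+Bx$ with probability at least $1-2e^{-x}$.

For $Z_t=\zeta_{jt,b}(c)$ we may take $V=CT/b$ and $B=C(\log T)/b$. Choose $x=2\log(NT)$. With probability tending to one, all the time averages in $\mathcal I_\infty$ are then within $Cb^\beta$ of their conditional means.

By (B.1) below, these means are $O(b^\beta)$ under $H_0$. This determines a constant $B_\infty$ with $\mathbb P(\mathcal I_\infty>B_\infty)\to0$. Since $\Lambda$ is continuous and nonzero, (B.1) also shows that some grid point of series $j$ has a mean of absolute value at least $|\gamma_j|b^v/C-Cb^\beta$. Hence $\mathcal I_\infty>B_\infty$ with probability tending to one if $|\gamma_j|\ge C_\infty b^{\beta-v}$ for some $j$ and $C_\infty$ is large. ∎

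### A.2 Proof of Theorem 3.2

#### A.2.1 Outline and notation

We cut $[0,1]$ into short blocks. Lemma A.2 splits the moments of a random jump in one block into a smooth part and invisible parts. Lemma A.3 reproduces the smooth part by perturbing a prior on smooth functions, and Lemma A.4 combines the two. Lemma A.5 allows us to join the blocks while keeping at most one jump in each series.

Increasing $s$ shrinks the alternative. If $\theta=0$ we may therefore increase $s$ so that $0<\theta<\theta^*$. Thus we assume $s\to\infty$.

*Designs.* Call a set of $T$ points $X_t$ *regular* if every interval of length $r\ge(\log T)^2/T$ contains at most $3Tr$ of them. Apply Chernoff's bound on a partition into intervals of length $(\log T)^2/T$. It shows that all $N$ designs are regular with probability tending to one. By (6), $\tau_T=(\log T)^2/(Tb_2)$ tends to zero polynomially fast.

*Blocks.* Let $h=1/H$ with $H$ an integer, and put $p=\min(1,2s/N)$ and $\kappa=ph$. We describe the block $[0,h]$; the others are its translates. Let $\mathcal B$ be the set of functions that vanish outside $[0,h]$ and satisfy $\|f\|_\beta\le1/4$. This set is convex and symmetric, and $|f|\le Ch^\beta$ for all $f\in\mathcal B$.

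*A localized jump.* Take $\varphi\in C^\infty$ supported in $[-1,1]$, with $\int\varphi=1$ and vanishing moments of orders 1, 2 and 3. Put $\varphi_r=r^{-1}\varphi(\cdot/r)$ and
$$
\psi_r=(\cdot)_+^v-(\cdot)_+^v*\varphi_r=r^v\psi_1(\cdot/r).
$$
The function $\psi_r$ is supported in $[-r,r]$, is smooth away from zero, and is Lipschitz if $v=1$. Since $\psi_1^{(v+1)}=\delta_0-\varphi$, it annihilates polynomials of degree at most $v$.

Write $\psi=\psi_{h/8}$. Choose $c_0\in(0,1]$ so that $\gamma\le c_0h^{\beta-v}$ implies
$$
\big\|\gamma\psi(\cdot-c)-\gamma(\cdot-c)_+^v\big\|_\beta\le1/2\qquad\text{for all }c\in[0,1]. \tag{A.1}
$$
This is possible because $(\cdot)_+^v*\varphi_{h/8}$ is bounded on $[-2,2]$ and its derivatives of order $q\ge v$ are $O(h^{v-q})$. We always require
$$
b_2/2\le h\le1,\qquad0<\gamma\le\min(c_0h^{\beta-v},\rho_2). \tag{A.2}
$$

Let $w$ be a smooth density supported in $[3/8,5/8]$. Let $J$ be the law of the random function $\varsigma\gamma\psi(\cdot-c)$, where $c/h$ has density $w$. Here $\varsigma$ is an independent fair sign in the two-sided problem, and $\varsigma=1$ in the one-sided problem. These functions are supported in $[h/4,3h/4]$.

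*Moments and norms.* For a signed measure $\sigma$ on functions, and a function $A$ of $l$ variables, put
$$
\mathcal M_l(\sigma)(x_1,\dots,x_l)=\int\prod_{i=1}^lf(x_i)\,d\sigma(f),
$$
$$
|A|_X^2=\sum_{t_1,\dots,t_l}A(X_{t_1},\dots,X_{t_l})^2,\qquad\|\sigma\|_X^2=\sum_{l\ge0}\frac{|\mathcal M_l(\sigma)|_X^2}{l!}.
$$
Let $\mathcal L(\sigma)=\int\exp\{\sum_tf(X_t)Y_t-|f|_X^2/2\}\,d\sigma(f)$. If the $Y_t$ are independent standard normal, then
$$
\mathbb E\,\mathcal L(\sigma)^2=\iint e^{\sum_tf(X_t)\tilde f(X_t)}\,d\sigma(f)\,d\sigma(\tilde f)=\|\sigma\|_X^2. \tag{A.3}
$$
Writing $\operatorname{Sym}$ for the average over permutations of the arguments, we also have
$$
\mathcal M_k(P*\sigma)=\sum_{l=0}^k\binom kl\operatorname{Sym}\big(\mathcal M_{k-l}(P)\otimes\mathcal M_l(\sigma)\big). \tag{A.4}
$$
Let $\|A\|_\pi$ be the infimum of the total variation of signed measures $\lambda$ on $\mathcal B^l$ such that $A=\int f_1\otimes\cdots\otimes f_l\,d\lambda$.

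Finally, put $\mu^2=C_1Th^d$. By (A.2), we can fix $C_1$ so that on regular designs $|f|_X\le\mu$ and $|f\pm\gamma\psi(\cdot-c)|_X\le\mu$ for all $f\in\mathcal B$.

#### A.2.2 Four lemmas

For $l\ge1$ we have $\kappa\mathcal M_l(J)=\mathbb E(\varsigma^l)A_l$, where
$$
A_l(x_1,\dots,x_l)=p\gamma^l\int\prod_{i=1}^l\psi(x_i-c)\,w(c/h)\,dc.
$$

**Lemma A.2** (Splitting). *Assume (A.2) and let $T$ be large. Then $\|A_1\|_\pi\le Ch$. For $l\ge2$ there is a decomposition $A_l=A_l'+A_l''+A_l'''$, not depending on the design and with $A_l'$ symmetric, such that on regular designs*
$$
\|A_l'\|_\pi\le W_lD_l,\qquad\sqrt{NH/l!}\,|A_l''|_X\le W_lD_l,\qquad\sqrt{NH}\,|A_l'''|_X\le C^l\mu^{l-2}\tau_T^{3/2}.
$$
*Here $D_l=\{C\gamma/(l^{(\beta-v)/d}\rho_l)\}^l$ and, for every $\eta\in(0,1/2]$,*
$$
W_l\le(Cl)^l,\qquad W_l\le(1-2^{-\eta})^{-l}\{h/(l^{1/d}b_l)\}^{\eta l}. \tag{A.5}
$$
*The constants $C$ do not depend on $l$.*

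**Lemma A.3** (Realization). *Let $K\ge1$ and $S\ge1$. For $l=1,\dots,K$, let $\tilde A_l$ be a symmetric function of $l$ variables, and suppose that $S\,17^{2K}\sum_le^l\|\tilde A_l\|_\pi\le1/2$. Then there are a probability measure $P$ and a signed measure $\Delta$ on $\mathcal B$ with*
$$
P(\{0\})\ge1/2,\qquad S|\Delta|\le P,\qquad\Delta(\mathcal B)=0, \tag{A.6}
$$
*and $\mathcal M_k(\Delta)=\sum_{l=1}^k\binom kl\operatorname{Sym}(\mathcal M_{k-l}(P)\otimes\tilde A_l)$ for $1\le k\le K$.*

**Lemma A.4** (One block). *Assume (6). Let $S\ge1$ and $0<\varepsilon\le1/(2S)$. There is $c>0$ such that, for large $T$, one can choose $H$ and $\gamma\ge c\rho^*$ satisfying (A.2), and $P,\Delta$ satisfying (A.6), with the following properties. None of these choices depends on the design, $he^{\mu^2}\le T^{-1/(2d)}$, and on every regular design*
$$
NH\|\Theta\|_X^2\le\varepsilon^2,\qquad\text{where }\Theta=\kappa\,P*J-\kappa P-\Delta.
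$$

**Lemma A.5** (Joining the blocks). *For each integer $Q\ge1$ there is $S\ge1$ with the following property. If $0\le\kappa\le1/S$, there are probability measures $\pi_0,\pi_1$ on $[0,S]$ such that $\pi_0(\{0\})\ge1/(2Q+2)$ and, for all polynomials $F$ of degree at most $Q$,*
$$
\int F\,d\pi_0=\int\{F(z)+(1-\kappa z)F'(z)\}\,d\pi_1(z).
$$

#### A.2.3 Main steps

Put $\delta_*=\frac12\min\{a,1/(2d)\}$ and fix $Q$ with $\delta_*(Q+1)>a$. Take $S$ from Lemma A.5, and then apply Lemma A.4 with a small $\varepsilon$. Since $h\to0$, we have $\kappa\le1/S$ for large $T$. Constants in this subsection may depend on $Q$, but not on $\varepsilon$.

*The priors.* The $N$ regression functions are drawn independently. Each is a sum of $H$ pieces, one for each block. By (A.6), $P+z\Delta$ is a probability measure for $0\le z\le S$.

- Under the null prior, draw $z\sim\pi_0$, and then draw the pieces independently from $P+z\Delta$.
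- Under the alternative prior, do the same with $z\sim\pi_1$. Then, with probability $p$, choose one block uniformly and redraw its piece from $P*J$.

A sum of pieces from the translates of $\mathcal B$ has Hölder norm at most $1/2$. By (A.1), both priors are therefore supported on the Gaussian submodel. Under the alternative prior, the number of series with a jump of size $\gamma$ is Binomial$(N,p)$. It is at least $s$ with probability tending to one.

*Likelihood ratios.* Fix one series and condition on a regular design. Let $\mathbb Q$ be the law of its responses when all pieces are drawn independently from $P$. With $\mathcal L_i$ denoting $\mathcal L$ on block $i$, put
$$
u_i=\mathcal L_i(\Delta)/\mathcal L_i(P),\qquad\tilde u_i=\mathcal L_i(\Theta)/\mathcal L_i(P).
$$
Under $\mathbb Q$, the pairs $(u_i,\tilde u_i)$ are independent and centred. We have $\mathcal L_i(P)\ge P(\{0\})\ge1/2$ and $\|\Delta\|_X\le\|\Theta\|_X+2\kappa e^{\mu^2/2}$. Hence (A.3) and Lemma A.4 give, for large $T$,
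$$
\sum_i\mathbb E_{\mathbb Q}\tilde u_i^2\le\frac{2\varepsilon^2}N,\qquad V:=\sum_i\mathbb E_{\mathbb Q}u_i^2\le\frac{4\varepsilon^2}N+16he^{\mu^2}\le T^{-\delta_*}.
$$

Define
$$
F(z)=\prod_i(1+zu_i),\qquad\tilde F(z)=\sum_i\tilde u_i\prod_{i'\ne i}(1+zu_{i'}).
$$
The null mixture has $\mathbb Q$-density $R_0=\int F\,d\pi_0$. Since $F\ge0$ on $[0,S]$ and $F(0)=1$, we have $R_0\ge1/(2Q+2)$.

Given $z$, the alternative has $\mathbb Q$-density
$$
(1-p)F(z)+\sum_i(\kappa+u_i+\tilde u_i)\prod_{i'\ne i}(1+zu_{i'})=F(z)+(1-\kappa z)F'(z)+\tilde F(z).
$$
Here we used $\sum_i\prod_{i'\ne i}(1+zu_{i'})=HF(z)-zF'(z)$ and $\kappa H=p$. Let $R_1$ be the integral of this density against $\pi_1$.

*Their distance.* Expand $F(z)=\sum_qz^qe_q$, where $e_q$ is the $q$th elementary symmetric polynomial in the $u_i$. The $e_q$ are orthogonal under $\mathbb Q$, and $\mathbb E_{\mathbb Q}e_q^2\le V^q/q!$. By Lemma A.5,
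$$
R_1-R_0=\int\tilde F\,d\pi_1+\sum_{q>Q}a_qe_q,\qquad|a_q|\le(q+2)S^q,
$$
with nonrandom $a_q$. Expanding the square and using the Cauchy–Schwarz inequality on the cross terms gives
$$
\mathbb E_{\mathbb Q}\tilde F(z)^2\le e^{z^2V}(1+z^2V)\sum_i\mathbb E_{\mathbb Q}\tilde u_i^2.
$$
The $\chi^2$ divergence for one series is therefore
$$
\mathbb E_{\mathbb Q}\frac{(R_1-R_0)^2}{R_0}\le C\Big(\frac{\varepsilon^2}N+V^{Q+1}\Big)\le\frac{C\varepsilon^2+o(1)}N.
$$

By independence, the divergence for the whole panel is at most $\exp\{C\varepsilon^2+o(1)\}-1$, uniformly over regular designs. The designs have the same law under both priors and are regular with probability tending to one. For small $\varepsilon$, the total variation distance between the two mixtures is thus at most $\alpha+o(1)$. The two error probabilities of any test then sum to at least $1-\alpha-o(1)$. ∎

### A.3 Proof of Corollary 1

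Write $s=M^{\theta_T}$. By (5),
$$
\rho_k=T^{-(\beta-v)/d}M^{-E_k(\theta_T)},\qquad E_k(\theta)=\frac\theta k-\frac{\theta^*}{k-1/d}.
$$
If $\theta>\theta^*$, then $E_k(\theta)>0$ for large $k$, while $E_k(\theta_T)\le1/k$ for all $k$. So the minimum defining $\rho^*$ is attained in a fixed finite set of orders, and it is polynomially smaller than $\rho_\infty$. In both regimes, Theorems 3.1 and 3.2 now give the first claim. The remaining claims follow from
$$
E_{k_i}(\theta)-E_{k_{i+1}}(\theta)=(k_i^{-1}-k_{i+1}^{-1})(\theta-\theta_i).\qquad∎
$$

## B Proofs of the Technical Lemmas

### B.1 Proof of Lemma A.1

All expectations are conditional on $\mathcal G$. Fix $j$, and write $\zeta_t=\zeta_{jt,b}$, $m_t(c)=\mathbb E\zeta_t(c)$, $\delta_j=|\gamma_j|b^v$ and $I(c)=\mathbf 1\{|c-c_{0j}|\le b\}$. For any $b\le1/2$,
$$
m_t(c)=\gamma_jb^vg_{jt}(c_{0j})\,\Lambda\Big(\frac{c_{0j}-c}b\Big)+O\big(\xi_{jt}b^\beta+b\,\delta_jI(c)\big). \tag{B.1}
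$$
Indeed, Taylor's formula and the vanishing moments of $L$ bound the contribution of $f_{jt}g_{jt}$ by $C\xi_{jt}b^\beta$. The same applies to the jump term when $I(c)=0$. When $I(c)=1$, we use that $g_{jt}$ is Lipschitz.

Put $\bar m(c)=b^\beta+\delta_jI(c)$, so that $|m_t(c)|\le C\xi_{jt}\bar m(c)$. Assumption 2 also gives
$$
\mathbb E|\zeta_t(c)\zeta_t(c')|\le C\xi_{jt}^2\,b^{-1}\mathbf 1\{|c-c'|\le2b\}.
$$
Now take $b=b_k$. Let $U_j$ be the $j$th integral in the definition of $\mathcal I_k$, and put $u=Nb^{\beta k}$. The choice of $b_k$ gives
$$
u^2=Nb(Tb)^{-k},\qquad b^{2\beta}\le(Tb)^{-1},\qquad u\,\Gamma_k=b\sum_j\delta_j^k. \tag{B.2}
$$

*Mean.* Under $H_0$ we have $|\mathbb EU_j|\le Cb^{\beta k}$. In general, $\gamma_j^k=|\gamma_j|^k$ for $k\in\mathcal K$, and
$$
T^{-k}\sum_{\mathrm{distinct}}\prod_ig_{jt_i}(c_{0j})\ge C_0^{-k}-C/T.
$$
So (B.1), Assumption 4 and Young's inequality give, for large $T$,
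$$
\mathbb EU_j\ge2c\,b\delta_j^k-C\big(b^{\beta k}+b^{1+\beta}\delta_j^{k-1}+b^2\delta_j^k\big)\ge c\,b\delta_j^k-C'b^{\beta k}.
$$
Summing over $j$ and dividing by $u$ proves the bound on the mean.

*Variance.* Products over disjoint index sets are independent. Group the other pairs of index tuples by the number $r\ge1$ of shared indices. This gives
$$
\operatorname{Var}U_j\le C\sum_{r=1}^k(Tb)^{-r}\iint_{|c-c'|\le2b}\{\bar m(c)\bar m(c')\}^{k-r}\,dc\,dc'+\frac CT\Big(\int_{\mathcal C}\bar m^k\Big)^2.
$$
The double integral is at most $Cb\,(b^{2\beta(k-r)}+b\delta_j^{2(k-r)})$. Use (B.2) and $\delta_j\le C_0$, and bound the intermediate values of $r$ by the extreme ones. We obtain
$$
\operatorname{Var}U_j\le C\big\{b(Tb)^{-k}+b^{2\beta k}+b^2(Tb)^{-1}\delta_j^{2k-2}\big\}.
$$
The $U_j$ are independent, and the first two terms sum over $j$ to at most $2u^2$. Since $2k-2\ge k$, the third sums to at most
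$$
b^2(Tb)^{-1}(u\Gamma_k/b)^{2-2/k}=(b/N)^{1/k}u^2\,\Gamma_k^{2-2/k}.
$$
This proves the variance bound for all $T\ge\max(k,2^d)$, and with it part (i). ∎

### B.2 Proof of Lemma A.2

Differentiating $w$ in $A_1(x)=p\gamma\int\psi(y)w((x-y)/h)\,dy$ and using (3) gives $\|A_1\|_\pi\le C\gamma h^{1+v-\beta}\le Ch$.

*The decomposition.* Let $r_q=2^{-q}h/8$, and choose $n$ with $(\log T)^2/T\le r_n<2(\log T)^2/T$. Put $\omega_q=\psi_{r_q}-\psi_{r_{q+1}}=r_q^v\,\omega(\cdot/r_q)$, where $\omega=\psi_1-\psi_{1/2}$ is $C^\infty$ and supported in $[-1,1]$. Then
$$
\psi=\psi^\flat+\psi_{r_n},\qquad\psi^\flat=\sum_{q<n}\omega_q.
$$
For $m\in\{0,\dots,n-1\}^l$, let $\underline r$ be the minimum and $\bar r$ the geometric mean of $r_{m_1},\dots,r_{m_l}$. Put
$$
G_m(x)=\int\prod_{i=1}^l\omega_{m_i}(x_i-c)\,w(c/h)\,dc.
$$
With $\tilde b=l^{1/d}b_l$, define
$$
A_l'=p\gamma^l\sum_{m:\ \bar r>\tilde b}G_m,\qquad A_l''=p\gamma^l\sum_{m:\ \bar r\le\tilde b}G_m,\qquad A_l'''=A_l-A_l'-A_l''.
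$$
The first index set is invariant under permutations, so $A_l'$ is symmetric.

*Two bounds for $G_m$.* We claim that
$$
\|G_m\|_\pi\le C^l\,\underline r\;\bar r^{-(\beta-v)l},\qquad|G_m|_X^2\le C^l\,h\,\underline r\;T^l\,\bar r^{(1+2v)l}. \tag{B.3}
$$

For the first bound, suppose that $r_{m_1}=\underline r$. Let $\chi$ be smooth, supported in $[0,1]$ and equal to one on $[1/4,3/4]$. For $c/h$ in the support of $w$, multiplying $\omega_q(x-c)$ by $\chi(x/h)$ changes nothing. By Fourier inversion and the addition formula for the cosine, $\omega_q(x-c)$ is then an integral over frequencies $y$ of two products $f(x)g(c)$, where $|g|\le1$ and
$$
f(x)=r_q^v\chi(x/h)\cos(yx/r_q)\quad\text{or}\quad f(x)=r_q^v\chi(x/h)\sin(yx/r_q).
$$
The weight of the integral is $|\hat\omega(y)|/(2\pi)$, which decays faster than any power. By (3), $\|f\|_\beta\le C(1+|y|)^\beta r_q^{v-\beta}$.

Apply this representation to the factors $i\ge2$. The remaining function of $x_1$ is
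$$
\int\omega_{m_1}(x_1-c)\prod_{i\ge2}g_i(c)\,w(c/h)\,dc.
$$
It vanishes outside $[0,h]$, and by (3) its Hölder norm is at most $C\underline r^{1+v-\beta}$. Multiplying the norms and integrating over the frequencies proves the first bound.

For the second bound, write
$$
|G_m|_X^2=\iint\prod_i\Big\{\sum_t\omega_{m_i}(X_t-c)\,\omega_{m_i}(X_t-c')\Big\}\,w(c/h)w(c'/h)\,dc\,dc'.
$$
On a regular design, the $i$th factor is at most $CTr_{m_i}^{1+2v}$ in absolute value. The product vanishes unless $|c-c'|\le2\underline r$. This proves (B.3).

*Summation.* Define
$$
W_l=\sum_{m\in\mathbb N_0^l}(\underline r/\bar r)^{1/2}\,\min(\bar r/\tilde b,\ \tilde b/\bar r)^{l/2}.
$$
Since $(\beta-v)l-1\ge l/2$, (B.3) yields
$$
\|A_l'\|_\pi\le C^lp\gamma^l\,\tilde b^{\,1-(\beta-v)l}\,W_l,\qquad\sqrt{NH}\,|A_l''|_X\le C^lp\gamma^l\big\{NT^l\,\tilde b^{\,1+(1+2v)l}\big\}^{1/2}W_l.
$$
Now use $NT^l=b_l^{1-ld}$, $p\,b_l^{1-(\beta-v)l}\le2\rho_l^{-l}$ and $l!\ge(l/e)^l$. They give the first two bounds of the lemma.

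To prove the first bound in (A.5), write $m_i=\max m-e_i$ with $e_i\ge0$. Then $\underline r/\bar r=2^{-\sum_ie_i/l}$. For fixed $e$, the sum of the second factor over $\max m$ is at most $C$. Hence $W_l\le C(1-2^{-1/(2l)})^{-l}\le(C'l)^l$. For the second bound, each summand is at most
$$
(\bar r/\tilde b)^{\eta l}\le(h/\tilde b)^{\eta l}\,2^{-\eta\sum_im_i}.
$$

*The remainder.* Write $r=r_n$ and expand $\prod_i(\psi^\flat+\psi_r)(x_i-c)$. Then $A_l'''/(p\gamma^l)$ is the sum of the integrals of the terms with at least one factor $\psi_r$. Call $x$ *separated* if all its coordinates are more than $2r$ apart. Note that $|\psi^\flat|\le Ch^v$ and $|\psi_r|\le Cr^v$.

A term with two or more factors $\psi_r$ contributes at most $C^lr^{1+2v}h^{v(l-2)}$, and it vanishes for separated $x$.

A term with exactly one such factor contributes $\int\psi_r(x_i-c)g(c)\,dc$, where $g(c)=w(c/h)\prod_{i'\ne i}\psi^\flat(x_{i'}-c)$. If $v=0$, then $|g|\le C^l$. If $v=1$, then $g$ is Lipschitz with constant $C^lh^{l-2}$, and $\int\psi_r=0$. In both cases the contribution is at most $C^lr^{1+2v}h^{v(l-2)}$.

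If moreover $x$ is separated, then $\psi^\flat(x_{i'}-c)=\psi(x_{i'}-c)$ for $|c-x_i|\le r$. On that interval $g$ is smooth, with $|g^{(v+1)}|\le C^lh^{v(l-2)-1}$. Since $\psi_r$ annihilates polynomials of degree at most $v$, the bound improves by a factor $r/h$. Altogether,
$$
|A_l'''(x)|\le C^lp\gamma^l\,r^{1+2v}h^{v(l-2)}\big(\mathbf 1\{x\text{ not separated}\}+r/h\big).
$$

The block contains at most $(3Th)^l$ tuples of design points. At most $C^l(Th)^lr/h$ of them, including those with repeated indices, are not separated. Therefore
$$
NH|A_l'''|_X^2\le C^l\,Np^2\gamma^4T^2\,r^{3+4v}\,(\gamma^2Th^{1+2v})^{l-2}.
$$
By (A.2), $Np^2\gamma^4T^2\le4b_2^{-3-4v}$ and $\gamma^2Th^{1+2v}\le C\mu^2$. As $r/b_2\le2\tau_T$, the third bound follows. ∎

### B.3 Proof of Lemma A.3

Let $\ell_0,\dots,\ell_K$ be the Lagrange polynomials for the nodes $0,1/K,\dots,1$. For complex $|z|\le2$,
$$
\sum_i|\ell_i(z)|\le\sum_i\frac{(3K)^K}{i!\,(K-i)!}=\frac{(6K)^K}{K!}\le17^K. \tag{B.4}
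$$

*A signed measure with the prescribed moments.* With independent fair signs $\epsilon_i$, the polarization identity reads
$$
\operatorname{Sym}(f_1\otimes\cdots\otimes f_l)=\frac{l^l}{l!}\,\mathbb E\Big[\epsilon_1\cdots\epsilon_l\Big(\frac1l\sum_i\epsilon_if_i\Big)^{\otimes l}\Big].
$$
Since $\mathcal B$ is convex and symmetric and $l^l/l!<e^l$, we get $\tilde A_l=\mathcal M_l(\nu_l)$ for a signed measure $\nu_l$ on $\mathcal B$ of total variation at most $e^l\|\tilde A_l\|_\pi$.

Let $a_{il}$ be the coefficient of $z^l$ in $\ell_i$. Then $\sum_ia_{il}(i/K)^k=\mathbf 1\{k=l\}$ for $0\le k\le K$. Cauchy's formula and (B.4) give $\sum_i|a_{il}|\le17^K$. Apply the kernel $\delta_f\mapsto\sum_ia_{il}\delta_{(i/K)f}$ to $\nu_l$, and sum over $l$. The result is a signed measure $\nu$ on $\mathcal B$ with
$$
\nu(\mathcal B)=0,\qquad\mathcal M_l(\nu)=\tilde A_l\quad(1\le l\le K),\qquad S\,17^K|\nu|(\mathcal B)\le1/2.
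$$

*Positivity.* Convolution with $\nu$ takes measures on $\mathcal B$ to measures on $2\mathcal B$. We return to $\mathcal B$ through the kernel
$$
\mathcal D:\ \delta_f\mapsto\sum_i\ell_i(2)\,\delta_{(i/(2K))f}.
$$
It preserves all moments of order $k\le K$, because $\sum_i\ell_i(2)(i/K)^k=2^k$. Let $|\mathcal D|$ be the same kernel with weights $|\ell_i(2)|$.

For positive measures $\sigma$ on $\mathcal B$, put $\mathcal T\sigma=S\,|\mathcal D|(|\nu|*\sigma)$. By (B.4), $\mathcal T$ multiplies total mass by a fixed number $\lambda\le1/2$. Define
$$
P=(1-\lambda)\sum_{q\ge0}\mathcal T^q\delta_0,\qquad\Delta=\mathcal D(\nu*P).
$$
Then $P$ is a probability measure on $\mathcal B$ with $P(\{0\})\ge1/2$, and $S|\Delta|\le\mathcal TP\le P$. The moments of $\Delta$ of orders $0,\dots,K$ are those of $\nu*P$, which are given by (A.4). ∎

### B.4 Proof of Lemma A.4

*A general bound.* Suppose that (A.2) holds, and let $K\ge\max(2,\mu^2)$ be an integer. Put
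$$
\Xi=C_2^K\Big(\sum_{l\in\mathcal K,\,l\le K}W_lD_l+h+\tau_T^{3/2}\Big)+3\Big\{NH\Big(\frac{e\mu^2}K\Big)^K\Big\}^{1/2},
$$
where $C_2$ is a large constant not depending on $K$. We first show that $\Xi\le\varepsilon$ yields the required $P$ and $\Delta$.

Take $\tilde A_1=\mathbb E(\varsigma)A_1$ and $\tilde A_l=\mathbb E(\varsigma^l)A_l'$ for $2\le l\le K$. For $l\ge2$ we have $\mathbb E\varsigma^l=\mathbf 1\{l\in\mathcal K\}$. By Lemma A.2 and $\Xi\le1/(2S)$, Lemma A.3 applies. Then $\Theta$ has mass zero, and (A.4) gives
$$
\mathcal M_k(\Theta)=\sum_{l\in\mathcal K,\,l\le k}\binom kl\operatorname{Sym}\big(\mathcal M_{k-l}(P)\otimes(A_l''+A_l''')\big),\qquad k\le K.
$$
Since $|\mathcal M_i(P)|_X\le\mu^i$,
$$
\frac{|\mathcal M_k(\Theta)|_X}{\sqrt{k!}}\le\sum_{l\in\mathcal K,\,l\le k}\binom kl^{1/2}\frac{\mu^{k-l}}{\sqrt{(k-l)!}}\cdot\frac{|A_l''|_X+|A_l'''|_X}{\sqrt{l!}}.
$$
Here $\binom kl\le2^K$, and $\mu^i/\sqrt{i!}\le e^{K/2}$ for all $i$.

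For $k>K$ we use $|\mathcal M_k(\Theta)|_X\le3\mu^k$, which holds because $\Theta$ has total variation at most 3. Also $\sum_{k\ge K}\mu^{2k}/k!\le(e\mu^2/K)^K$. Together with Lemma A.2, these bounds give $\sqrt{NH}\,\|\Theta\|_X\le\Xi$. It remains to choose $H$, $K$ and $\gamma$.

*The case $\theta>\theta^*$.* As shown in Section A.3, $\rho^*\le T^{-(\beta-v)/d-\delta}$ for some $\delta>0$ and all large $T$. Take $H=\lceil(\rho^*)^{-1/(\beta-v)}\rceil$ and $\gamma=c\rho^*$. Every $\rho_k$ is at least $b_k^{\beta-v}\ge b_2^{\beta-v}$, so (A.2) holds for small $c$.

Moreover $H\le T$, $h\le T^{-1/d}$ and $\mu^2\le CT^{-\delta}$ for large $T$. In particular $he^{\mu^2}\le T^{-1/(2d)}$. Fix $K\ge2$ with $\delta K>a+2$. Then the last term of $\Xi$ tends to zero, as do $h$ and $\tau_T$.

For $l\in\mathcal K$ we have $\gamma\le c\rho_l$, so the first bound in (A.5) gives $W_lD_l\le(Clc)^l$. Since $K$ is fixed, a small $c$ makes $\Xi\le\varepsilon$ for large $T$.

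*The case $\theta<\theta^*$.* Choose $\delta\in(0,1/(2d))$ such that $sM^{-\theta^*}\le T^{-\delta}$ and $\tau_T\le T^{-\delta}$ for large $T$. By (5),
$$
\rho_l^{-l}\le T^{(\beta-v)l/d-\delta}\qquad\text{for all }l\ge2. \tag{B.5}
$$
For small $\eta_1,\eta_2\in(0,1)$, take
$$
K=\lceil\eta_1\log T\rceil,\qquad H=\lceil(\eta_2\log T/T)^{-1/d}\rceil,\qquad\gamma=c_0h^{\beta-v}.
$$
For large $T$, (A.2) holds, $h\le T^{-\delta}$, $\mu^2\le C_1\eta_2\log T$, and $\gamma\ge c\rho_\infty$ for some $c>0$ depending on $\eta_2$. Using (B.5) and $(x/l)^l\le e^x$, we get for all $l\ge2$
$$
D_l\le T^{-\delta}\Big(\frac{C\eta_2\log T}l\Big)^{(\beta-v)l/d}\le T^{-\delta+C\eta_2},
$$
$$
\Big(\frac h{l^{1/d}b_l}\Big)^l\le\Big(\frac{\log T}l\Big)^{l/d}M^{l/(ld-1)}\le TM.
$$
Now choose the constants in the following order, so that the stated inequalities hold for large $T$.

1. Choose $\eta\in(0,1/2]$ with $(TM)^\eta\le T^{\delta/4}$.
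2. Choose $\eta_1$ with $KC_2^K(1-2^{-\eta})^{-K}\le T^{\delta/4}$.
3. Choose $\eta_2$ so small that $C\eta_2\le\delta/4$, $\mu^2\le K$, $he^{\mu^2}\le T^{-1/(2d)}$ and $NH(eC_1\eta_2/\eta_1)^K\to0$.

By the second bound in (A.5), the first term of $\Xi$ is at most $3T^{-\delta/4}$. The second term tends to zero by step 3. Hence $\Xi\to0$. ∎

### B.5 Proof of Lemma A.5

Let $\pi_1$ be uniform on the nodes $z_q=qS/Q$, $0\le q\le Q$. Lagrange interpolation gives
$$
F'(z_q)=S^{-1}\sum_{q'}d_{qq'}F(z_{q'})
$$
for polynomials $F$ of degree at most $Q$, where the $d_{qq'}$ depend only on $Q$. Define
$$
\pi_0(\{z_{q'}\})=\frac1{Q+1}\Big\{1+\frac1S\sum_q(1-\kappa z_q)\,d_{qq'}\Big\}.
$$
The required identity holds by construction, and taking $F=1$ shows that $\pi_0$ has total mass one. Since $|1-\kappa z_q|\le1$, every weight is at least $1/(2Q+2)$ once $S\ge2\max_{q'}\sum_q|d_{qq'}|$. ∎
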